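\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sA}{\mathsf{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\numberwithin{equation}{section}

\title{The sharp logarithmic Sobolev inequality at every temperature for square-root Glauber dynamics on the zero-field Curie--Weiss ferromagnet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logarithmic Sobolev constant $\alpha$ of a reversible Markov chain is at most half of its spectral gap $\lambda$, and its exact value is known for few chains. We prove that $\alpha=\lambda/2$ for Glauber dynamics with square-root rates on the zero-field Curie--Weiss ferromagnet, for every number of spins and every temperature, including the critical one. This also determines the entropy decay rate and the hypercontractive range of the dynamics. The main tool is a criterion that gives $\alpha=\lambda/2$ for symmetric birth-and-death chains whose rates satisfy two local inequalities. Finally, we prove that $\alpha=\lambda/2$ for any reversible chain with an involutive symmetry whose gap on even functions exceeds $\lambda$ by a factor $C\log(1/\pi_*)$, where $\pi_*$ is the smallest stationary probability. This applies to heat-bath dynamics for every connected zero-field Ising ferromagnet, below a temperature that depends on the graph and the couplings.
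\end{abstract}

\section{Introduction}\label{sec:intro}

Let $c(x,y)$ be the jump rates of an irreducible Markov chain on a finite set $\cX$, reversible with respect to a probability measure $\pi$. We write
\[
Lf(x)=\sum_{y}c(x,y)\bigl(f(x)-f(y)\bigr),\qquad P_t=e^{-tL},\qquad \cE(f,g)=\E_\pi[f\,Lg],
\]
and $\pi_*=\min_x\pi(x)$. With this sign convention $L$ is positive semidefinite.

\paragraph{The two constants} For $f\ge0$ put $\Ent_\pi f=\E_\pi[f\log f]-\E_\pi f\,\log\E_\pi f$. The \emph{logarithmic Sobolev constant} $\alpha$ and the \emph{spectral gap} $\lambda$ are the largest numbers such that
\[
\cE(u,u)\ge\alpha\Ent_\pi[u^2]\qquad\text{and}\qquad\cE(u,u)\ge\lambda\Var_\pi[u]\qquad\forall\,u\in\R^\cX .
\]
One always has $\alpha\le\lambda/2$ \cite{DS}. The gap is an eigenvalue, whereas $\alpha$ is the value of a nonconvex problem.

\paragraph{The case of equality} When $\alpha=\lambda/2$, the gap determines two further quantities. The best constant $\rho$ in $\Ent_\pi[P_tf]\le e^{-\rho t}\Ent_\pi f$ satisfies $4\alpha\le\rho\le2\lambda$ \cite{BT}, so it equals $2\lambda$. Moreover, for $1<p\le q<\infty$,
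\begin{equation}\label{eq:hyper}
\|P_tf\|_{L^q(\pi)}\le\|f\|_{L^p(\pi)}\quad\forall f\qquad\Longleftrightarrow\qquad e^{2\lambda t}\ge\frac{q-1}{p-1}.
\end{equation}
Sufficiency is Gross's theorem \cite{Gross}, and necessity follows by expanding at $f=1$. For the simple random walk on $\{-1,1\}^n$, \eqref{eq:hyper} is the inequality of Bonami \cite{Bonami}.

Faust and Fawzi \cite{FF} used sum-of-squares certificates to prove $\alpha=\lambda/2$ for the odd cycles of length $5$ to $21$. They asked for methods that remain effective on much larger state spaces. We treat a standard family of interacting chains with $2^n$ states.

\paragraph{The Curie--Weiss model} For $\sigma\in\{-1,1\}^n$ let $M=M(\sigma)=\sum_x\sigma_x$, and let $\sigma^x$ be $\sigma$ with spin $x$ reversed. The zero-field Curie--Weiss measure at inverse temperature $\beta\ge0$ is
\[
\pi(\sigma)\propto e^{JM^2/2},\qquad J=\beta/n .
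\]
Its phase transition is at $\beta=1$. In Glauber dynamics with \emph{square-root rates}, $\sigma$ jumps to $\sigma^x$ at rate
\begin{equation}\label{eq:rates}
c_x(\sigma)=\sqrt{\pi(\sigma^x)/\pi(\sigma)}=e^{-J\sigma_x(M-\sigma_x)} .
\end{equation}
The \emph{heat-bath} rates are $\pi(\sigma^x)/(\pi(\sigma)+\pi(\sigma^x))$. In both cases the number of plus spins is a birth-and-death chain, called the \emph{magnetization chain}.

\subsection{Contributions}

Our main result is the following.

\begin{thm}\label{thm:main}
For every $n\ge1$ and every $\beta\ge0$, the chain on $\{-1,1\}^n$ with rates \eqref{eq:rates} satisfies $\alpha=\lambda/2$. Here $\lambda$ equals the gap of the magnetization chain, an eigenvalue of an explicit tridiagonal matrix of order $n+1$.
\end{thm}

Bonami's inequality in the form \eqref{eq:hyper} therefore holds without loss on both sides of the phase transition and at the critical point. It holds in every finite volume and for all functions of the $n$ spins.

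The proof rests on a theorem about birth-and-death chains on $\{0,\dots,n\}$. Let $b_i$ and $d_i$ be the rates of $i\to i+1$ and $i\to i-1$, with $b_n=d_0=0$ and all other rates positive. Write $f_i=b_i-d_i$ for the drift and $V_i=b_i+d_i$ for the total rate. The chain is \emph{symmetric} if $b_i=d_{n-i}$ for all $i$.

\begin{thm}\label{thm:bd}
A symmetric birth-and-death chain satisfies $\alpha=\lambda/2$ if both of the following hold:
\begin{itemize}
\item[\rm(B1)] for each $1\le i<n/2$, either $b_i\le d_i$ or $f_{i-1}+f_{i+1}\ge2f_i$;
\item[\rm(B2)] for each $1\le i\le n/2$, either $b_{i-1}\le d_i$ or $V_{i-1}\le V_i$.
\end{itemize}
\end{thm}

These conditions can be checked in $O(n)$ arithmetic operations without knowing $\lambda$, and they allow a stationary measure with two wells. Our third theorem needs no one-dimensional structure.

\begin{thm}\label{thm:meta}
There is a universal constant $C$ with the following property. Suppose the rates of a finite irreducible reversible chain are invariant under an involution $\iota$ of $\cX$. Let $\lambda_+$ be the infimum of $\cE(u,u)/\Var_\pi[u]$ over nonconstant $u$ with $u\circ\iota=u$. If $\lambda_+\ge C\lambda\log(1/\pi_*)$, then $\alpha=\lambda/2$.
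\end{thm}

For heat-bath rates our results are less complete than Theorem \ref{thm:main}. We obtain $\alpha=\lambda/2$ for the magnetization chain at all $n$ and $\beta$ (Remark \ref{rem:hb}). We also obtain it for the full Curie--Weiss chain when $\beta>1$ and $n$ is large, and for any fixed connected zero-field ferromagnet at low enough temperature (Corollary \ref{cor:low}).

\subsection{Overview of approach}

If $\alpha<\lambda/2$, the equation $Lu=2\alpha\,u\log u$ has a positive nonconstant solution. We exclude such solutions by maximum principles.

For a birth-and-death chain we compare the ratios $u_{i+1}/u_i$ with the rational functions $1+h_i/(T+\varphi_i)$. Here $h_i$ is the increment of the first eigenfunction, the shifts $\varphi_i$ come from a linear recursion, and $T$ is a free parameter. At an edge where the two sequences touch, the required inequality follows from the convexity of $t\mapsto1/t$.

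On $\{-1,1\}^n$ a solution need not be a function of $M$, and we reduce to one dimension in two ways. When a certain potential is concave, the running maximum of the edge ratios satisfies a one-dimensional inequality to which the same argument applies. When $\lambda$ is small, a second maximum principle forces the solution to be invariant under permutations. Every pair $(n,\beta)$ falls into one of these two cases.

\subsection{Related work}

Exact values of $\alpha$ are known for two-point spaces and complete graphs \cite{Gross,DS}, for some chains with few states \cite{CLS}, and for products of these. Even cycles were treated in \cite{CS}. After the computations of \cite{FF}, all cycles were settled by Frank and Ivanisvili \cite{FI} and by Yao \cite{Yao}. For general birth-and-death chains, Hardy inequalities determine $\alpha$ up to a universal factor \cite{Miclo}.

For Ising models, lower bounds on $\alpha$ go back to \cite{SZ}, and \cite{BD} gives bounds near criticality in terms of the susceptibility. The mixing time and gap of heat-bath dynamics for the Curie--Weiss model are analysed in \cite{LLP,DLP}. In metastable regimes, \cite{MS,SS} give sharp asymptotics for both constants, and their ratio tends to $1/2$ for two symmetric wells. Theorem \ref{thm:meta} gives a condition for exact equality. We know of no earlier exact determination of $\alpha$ for a spin system across a phase transition.

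Several ideas are borrowed. Proving a sharp inequality by excluding solutions of its Euler--Lagrange equation is the method of Rothaus \cite{Rothaus}, also used in \cite{CS}. Salez and Youssef \cite{SY} evaluate this equation at an edge of maximal ratio to obtain regularity of extremizers. Comparing gradients with a one-dimensional model is familiar from the work of Andrews and Clutterbuck \cite{AC}. Condition (B1) is a relative of the convexity condition behind the GHS inequality \cite{EMN}.

\subsection{Organization}

Section \ref{sec:background} collects two preliminary facts. Section \ref{sec:bd} proves Theorem \ref{thm:bd}, Section \ref{sec:cw} proves Theorem \ref{thm:main}, and Section \ref{sec:meta} proves Theorem \ref{thm:meta} and applies it. Section \ref{sec:discussion} lists open questions. Some elementary estimates are deferred to the appendix.

\section{Background}\label{sec:background}

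\paragraph{Extremizers} We use the following alternative of Rothaus, in the form given in \cite[Theorem 2.2.3]{SC}. It is stated there for Markov kernels, and extends to arbitrary rates by rescaling time.

\begin{prop}\label{prop:EL}
If $\alpha<\lambda/2$, then there is a positive nonconstant function $u$ with
\begin{equation}\label{eq:EL}
Lu=\kappa\,u\log u,\qquad\E_\pi[u^2]=1,
\end{equation}
where $\kappa=2\alpha\in(0,\lambda)$.
\end{prop}

\paragraph{The two-point inequality} Section \ref{sec:meta} needs Gross's two-point inequality with a quartic remainder. A sharp stability estimate is proved in \cite{CLL}, but the following version suffices.

\begin{lemma}\label{lem:two}
Let $p\ge|q|$ and $r^2=p^2+q^2>0$. If $u$ takes the values $p\pm q$ with equal probability, then $\Ent[u^2]\le2q^2-q^4/(6r^2)$.
\end{lemma}

\begin{proof}
With $t=2pq/r^2$ we have $u^2=r^2(1\pm t)$, and
\[
\Ent[u^2]=r^2\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)},\qquad
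2q^2=r^2\bigl(1-\sqrt{1-t^2}\bigr)=r^2\sum_{k\ge1}\binom{2k}{k}\frac{t^{2k}}{4^k(2k-1)} .
\]
Since $\binom{2k}k4^{-k}\ge1/(2k)$, the difference is at least its $k=2$ term $r^2t^4/24$. Finally $p^2\ge r^2/2$ gives $t^4\ge4q^4/r^4$.
\end{proof}

\section{Birth-and-death chains}\label{sec:bd}

In this section the chain is symmetric and satisfies (B1) and (B2). A term containing $b_n$ or $d_0$ is zero, even if its other factors are undefined. For positive numbers $R=(R_0,\dots,R_{n-1})$ set
\[
N_i(R)=b_i(R_i-1)+d_{i+1}\Bigl(1-\frac1{R_i}\Bigr)-b_{i+1}(R_{i+1}-1)-d_i\Bigl(1-\frac1{R_{i-1}}\Bigr).
\]
If $R_i=u_{i+1}/u_i$, then $N_i(R)=(Lu)_{i+1}/u_{i+1}-(Lu)_i/u_i$. Thus \eqref{eq:EL} implies $N_i(R)=\kappa\log R_i$. The goal of the section is the following statement, which assumes only an inequality.

\begin{prop}\label{prop:compare}
Let $\kappa<\lambda$. If $N_i(R)\le\kappa\log R_i$ for all $0\le i<n$, then $R_i\le1$ for all $i$.
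\end{prop}

\subsection{The shape of the eigenfunction}

As for any irreducible birth-and-death chain, $\lambda$ is simple and has a strictly increasing eigenfunction $g$. By symmetry $g_{n-i}=-g_i$. Put
\[
h_i=g_{i+1}-g_i>0,\qquad B_i=b_ih_i,\qquad D_i=d_ih_{i-1},\qquad S_i=B_i+D_i .
\]
Then $h_{n-1-i}=h_i$ and $B_{n-i}=D_i$. The eigenvalue equation and its first difference read
\begin{equation}\label{eq:eig}
D_i-B_i=\lambda g_i,\qquad\qquad B_i+D_{i+1}=B_{i+1}+D_i+\lambda h_i .
\end{equation}
In particular $D_i\le B_i$ for $i\le n/2$.

\begin{lemma}\label{lem:shape}
For $1\le i\le n/2$ we have $h_{i-1}\le h_i$ and $S_{i-1}\le S_i$.
\end{lemma}

\begin{proof}
Let $\Delta_i=h_i-h_{i-1}$ and $k_i=f_i-f_{i+1}$. The second identity in \eqref{eq:eig} becomes
\begin{equation}\label{eq:Delta}
b_{j+1}\Delta_{j+1}-d_j\Delta_j=(k_j-\lambda)h_j .
\end{equation}
Suppose that $\Delta_i<0$ for some $i\le n/2$, and take the first such $i$. By \eqref{eq:Delta}, $k_{i-1}<\lambda$.

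Whenever $1\le j<n/2$ satisfies $\Delta_j<0$ and $k_{j-1}<\lambda$, the inequality $D_j\le B_j$ forces $b_j>d_j$. Then (B1) gives $k_j\le k_{j-1}<\lambda$, and \eqref{eq:Delta} gives $\Delta_{j+1}<0$. By induction $\Delta_j<0$ for $i\le j\le\lceil n/2\rceil$. This is impossible, because $\Delta_{\lceil n/2\rceil}=-\Delta_{\lfloor n/2\rfloor}$ by symmetry.

For the second claim we use (B2). If $b_{i-1}\le d_i$, then $D_{i-1}\le B_{i-1}\le D_i\le B_i$. If $V_{i-1}\le V_i$, the first claim gives $S_{i-1}\le V_{i-1}h_{i-1}\le V_ih_{i-1}\le S_i$.
\end{proof}

\subsection{A linear certificate}

\begin{lemma}\label{lem:cert}
There are numbers $s_1,\dots,s_{n-1}$ with $0\le s_i\le\min(h_{i-1},h_i)$ and
\begin{equation}\label{eq:cert}
B_{i+1}s_{i+1}-D_is_i=\frac\lambda2\bigl(g_i^2-g_{i+1}^2\bigr)\qquad(0\le i<n).
\end{equation}
\end{lemma}

\begin{proof}
Since $D_0=0$, the equations with $i+1\le n/2$ determine $s_1,\dots,s_{\lfloor n/2\rfloor}$ recursively. Their right-hand sides are nonnegative, so these numbers are nonnegative.

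By \eqref{eq:eig}, the right-hand side of \eqref{eq:cert} equals $\frac12h_i(B_i-D_i+B_{i+1}-D_{i+1})$. Suppose that $i+1\le n/2$ and that $i=0$ or $s_i\le h_i$. Then Lemma \ref{lem:shape} gives
\[
B_{i+1}s_{i+1}\le h_i\Bigl(D_i+\frac{B_i-D_i+B_{i+1}-D_{i+1}}2\Bigr)=h_i\Bigl(B_{i+1}+\frac{S_i-S_{i+1}}2\Bigr)\le h_iB_{i+1}.
\]
Hence $s_{i+1}\le h_i\le h_{i+1}$, and the bounds follow by induction on the left half.

Define the remaining numbers by $s_{n-i}=s_i$. The bounds and \eqref{eq:cert} are invariant under this reflection. If $n$ is odd, the central equation $i=(n-1)/2$ remains to be checked, and both of its sides vanish by symmetry.
\end{proof}

\begin{lemma}\label{lem:convex}
For $0\le i<n$ and every $w>0$,
\begin{equation}\label{eq:convex}
\frac{B_i}{w}+\frac{D_{i+1}}{w+h_i}\;\ge\;\frac{B_{i+1}}{w+h_i-s_{i+1}}+\frac{D_i}{w+s_i}+\lambda\log\frac{w+h_i}{w}.
\end{equation}
\end{lemma}

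\begin{proof}
The two sides are the integrals of the convex function $t\mapsto1/(w+t)$ against the measures
\[
\mu_1=B_i\,\delta_0+D_{i+1}\,\delta_{h_i},\qquad
\mu_2=B_{i+1}\,\delta_{h_i-s_{i+1}}+D_i\,\delta_{s_i}+\lambda\,\mathbf 1_{[0,h_i]}(t)\,dt .
\]
Both are supported in $[0,h_i]$, and they have the same mass by \eqref{eq:eig}. The first moment of $\mu_1-\mu_2$ is
\[
h_i\Bigl(\lambda g_{i+1}-\frac{\lambda h_i}2\Bigr)+B_{i+1}s_{i+1}-D_is_i ,
\]
which vanishes by \eqref{eq:cert}. Replace the convex function by its chord over $[0,h_i]$. This preserves the $\mu_1$-integral and can only increase the $\mu_2$-integral, and the two integrals of the chord agree.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bd}}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Define $\varphi_0=0$ and $\varphi_j=\varphi_{j-1}+h_{j-1}-s_j$. Suppose that some $R_j$ exceeds $1$. For each such $j$ put $w_j=h_j/(R_j-1)>0$, so that
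\[
R_j-1=\frac{h_j}{w_j},\qquad1-\frac1{R_j}=\frac{h_j}{w_j+h_j}.
\]
Among these indices choose $i$ to minimize $w_i-\varphi_i$, and write $w=w_i$.

If $R_{i+1}>1$, minimality gives $w_{i+1}\ge w+h_i-s_{i+1}$. If $R_{i-1}>1$, it gives $w_{i-1}+h_{i-1}\ge w+s_i$. Both lower bounds are positive. Therefore, whenever the indices exist,
\[
R_{i+1}-1\le\frac{h_{i+1}}{w+h_i-s_{i+1}},\qquad1-\frac1{R_{i-1}}\le\frac{h_{i-1}}{w+s_i};
\]
each inequality is trivial if the ratio in it is at most $1$. Substituting into $N_i$ and using \eqref{eq:convex}, we get
\[
N_i(R)\ge\lambda\log R_i>\kappa\log R_i ,
\]
which contradicts the hypothesis.
\end{proof}

\begin{cor}\label{cor:const}
If $0<\kappa<\lambda$, every positive solution of \eqref{eq:EL} is constant.
\end{cor}

\begin{proof}
By Proposition \ref{prop:compare} every positive solution $u$ is nonincreasing. By symmetry $i\mapsto u_{n-i}$ is also a solution.
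\end{proof}

Together with Proposition \ref{prop:EL}, this proves Theorem \ref{thm:bd}.

\begin{remark}[Symmetry alone is not enough]
Take $n=2$, $b_0=d_2=1$ and $b_1=d_1=p$, so that $\lambda=1$. The hypotheses hold exactly when $p\ge1/2$. Testing with the indicator of an endpoint gives $\alpha\le1/\log(2+1/p)$, so the conclusion fails for small $p$.
\end{remark}

\section{Exact log-Sobolev constants for the Curie--Weiss model}\label{sec:cw}

We now consider the rates \eqref{eq:rates}, which can be written as $c_x=e^J(\cosh JM-\sigma_x\sinh JM)$. A configuration has \emph{level} $i$ if it has $i$ plus spins, so that $M=2i-n$. A function of the level is written $V_i$ or $V(M)$, as convenient.

\subsection{The magnetization chain}

Put $\theta_i=e^{J(2i+1-n)}$. The magnetization chain is symmetric, with
\begin{equation}\label{eq:mag}
\begin{gathered}
b_i=(n-i)\theta_i,\qquad d_i=i/\theta_{i-1},\\
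f(M)=e^J(n\sinh JM-M\cosh JM),\qquad V(M)=e^J(n\cosh JM-M\sinh JM).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:mag}
The magnetization chain satisfies {\rm(B1)} and {\rm(B2)}, and its gap equals the gap $\lambda$ of the full chain.
\end{lemma}

\begin{proof}
The addition formulas give
\[
f(M+2)+f(M-2)-2f(M)=4\sinh^2(J)\,f(M)-4e^J\sinh(2J)\sinh(JM).
\]
This is nonnegative when $M<0$ and $f(M)>0$, which proves (B1).

For $1\le i\le n/2$ let $y=1/\theta_{i-1}\ge1$. Then
\[
b_{i-1}=\frac{n-i+1}y,\qquad b_i=\frac{(n-i)e^{2J}}y,\qquad d_i=iy,\qquad d_{i-1}=(i-1)e^{2J}y ,
\]
and so $V_i-V_{i-1}=(e^{2J}-1)(b_{i-1}-d_i)+e^{2J}(y-1/y)$. This proves (B2).

The last claim is a standard consequence of monotonicity; compare \cite{DLP}. Let $\lambda'\ge\lambda$ be the gap of the magnetization chain, and regard its eigenfunction $g$ as a strictly increasing function on $\{-1,1\}^n$. If $F$ is any nonconstant eigenfunction of the full chain, then $Kg\pm F$ are increasing for large $K$. The rates are attractive, so $P_t$ preserves increasing functions \cite[Chapter III]{Liggett}. The increments of $P_tF$ are therefore $O(e^{-\lambda't})$, and the eigenvalue of $F$ is at least $\lambda'$.
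\end{proof}

\begin{remark}[Heat-bath rates]\label{rem:hb}
Here $b_i=(n-i)p_i$ and $d_i=i(1-p_{i-1})$, where $p_j=\frac12+\frac12\tanh(J(2j+1-n))$. The second difference $p''_j=p_{j+1}-2p_j+p_{j-1}$ is nonnegative when $2j+1\le n$. One computes
\begin{align*}
f_{i+1}-2f_i+f_{i-1}&=(n-i-1)p''_i+(i-1)p''_{i-1},\\
V_i-V_{i-1}&=(n-2i+1)(p_i-p_{i-1})+(i-1)p''_{i-1}+1-2p_{i-1}.
\end{align*}
So (B1) and (B2) hold, and the heat-bath magnetization chain has $\alpha=\lambda/2$ for all $n$ and all $\beta\ge0$.
\end{remark}

For the next two subsections, fix $0<\kappa<\lambda$ and a positive solution $u$ of \eqref{eq:EL} on $\{-1,1\}^n$. Let $\psi=u\sqrt\pi$, and let $\sA\psi(\sigma)=\sum_x\psi(\sigma^x)$. By \eqref{eq:rates} we have $Lu/u=V-\sA\psi/\psi$, so \eqref{eq:EL} becomes
\begin{equation}\label{eq:psi}
\frac{\sA\psi}{\psi}=V-\kappa\log u=W-\kappa\log\psi,\qquad\text{where}\quad W=V+\frac\kappa2\log\pi .
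\end{equation}
In this formula $\pi$ is the probability of a single configuration. The potential $W$ depends only on the level.

\subsection{Concave potential}

\begin{prop}\label{prop:concave}
If $i\mapsto W_i$ is concave, then $u$ is constant.
\end{prop}

\begin{proof}
For $0\le i<n$, let $r_i$ be the maximum of $\psi(\sigma^x)/\psi(\sigma)$ over all $\sigma$ of level \emph{at most} $i$ and all $x$ with $\sigma_x=-1$. The sequence $r_i$ is nondecreasing. We claim that
\begin{equation}\label{eq:sub}
\kappa\log r_i\ge W_{i+1}-W_i+r_i-\frac1{r_i}-(n-i-1)(r_{i+1}-r_i)+i\Bigl(\frac1{r_{i-1}}-\frac1{r_i}\Bigr),
\end{equation}
where terms with a zero coefficient are omitted.

Suppose first that $r_i$ is attained by a pair $(\sigma,x)$ with $\sigma$ of level exactly $i$, and write $\tau=\sigma^x$. Subtracting \eqref{eq:psi} at $\tau$ from \eqref{eq:psi} at $\sigma$ gives
\[
\kappa\log r_i=W_{i+1}-W_i+\sum_y\Bigl(\frac{\psi(\sigma^y)}{\psi(\sigma)}-\frac{\psi(\tau^y)}{\psi(\tau)}\Bigr).
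\]
The term $y=x$ equals $r_i-1/r_i$. The other terms are of two kinds.
\begin{itemize}
\item There are $n-i-1$ sites $y\ne x$ with $\sigma_y=-1$. Put $z=\psi(\tau^y)/\psi(\tau)\le r_{i+1}$. Since $\psi(\tau^y)\le r_{i+1}\psi(\sigma^y)$, the term is at least $z(r_i/r_{i+1}-1)\ge r_i-r_{i+1}$.
\item There are $i$ sites with $\sigma_y=1$. Put $z=\psi(\sigma^y)/\psi(\sigma)\ge1/r_{i-1}$. Since $\psi(\tau^y)\le r_{i-1}\psi(\sigma^y)$, the term is at least $z(1-r_{i-1}/r_i)\ge1/r_{i-1}-1/r_i$.
\end{itemize}
Both estimates use the monotonicity of $r$. Summing them proves \eqref{eq:sub} in this case.

Otherwise $r_i$ is attained at some level $j<i$, and $r_j=r_{j+1}=\dots=r_i$. The first case at index $j$ gives $\kappa\log r_i\ge W_{j+1}-W_j+r_i-1/r_i$. By concavity $W_{j+1}-W_j\ge W_{i+1}-W_i$. Since $r_{i-1}=r_i\le r_{i+1}$, this implies \eqref{eq:sub} at index $i$.

Now put $R_i=r_i/\theta_i$. By \eqref{eq:mag},
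\[
b_iR_i=(n-i)r_i,\qquad\frac{d_{i+1}}{R_i}=\frac{i+1}{r_i},\qquad W_{i+1}-W_i=V_{i+1}-V_i+\kappa\log\theta_i .
\]
Thus \eqref{eq:sub} says exactly that $N_i(R)\le\kappa\log R_i$. Lemma \ref{lem:mag} and Proposition \ref{prop:compare} give $R_i\le1$ for all $i$.

If $\sigma$ has level $i$ and $\sigma_x=-1$, then $u(\sigma^x)/u(\sigma)\le r_i/\theta_i\le1$. So $u$ is nonincreasing in every spin. The same applies to the solution $\sigma\mapsto u(-\sigma)$, and hence $u$ is constant.
\end{proof}

\subsection{Small spectral gap}

For large $n$, concavity of $W$ fails near $M=0$ once $\beta>2$. There we use the smallness of $\lambda$. Let $V_*=\max_iV_i$.

\begin{prop}\label{prop:small}
The solution $u$ is constant if
\begin{equation}\label{eq:small}
\lambda\Bigl(1+\frac{V_*}{\sqrt{8n}}\Bigr)\le1 .
\end{equation}
\end{prop}

\begin{proof}
Let $X=\max_\sigma\sA\psi(\sigma)/\psi(\sigma)$. Then $e^{\sA}\psi\le e^X\psi$. The entry of $e^{\sA}$ at Hamming distance $k$ is $(\cosh1)^{n-k}(\sinh1)^k\ge1$, and $\sum_\sigma\psi(\sigma)\ge\sum_\sigma\psi(\sigma)^2=1$. Hence $u\ge\psi\ge e^{-X}$. By \eqref{eq:psi}, $X\le V_*+\kappa X$. Since $\kappa<\lambda$, \eqref{eq:small} yields
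\begin{equation}\label{eq:X}
\kappa X\le\frac{\kappa V_*}{1-\kappa}<\sqrt{8n}.
\end{equation}

Suppose that $\psi$ is not a function of the level. Let $q>0$ be the maximum of $\log(\psi(\sigma)/\psi(\tau))$ over pairs that differ by exchanging a plus spin and a minus spin. Take a maximizing pair, of level $m$. By \eqref{eq:psi},
\[
\kappa q=\sum_y\Bigl(\frac{\psi(\tau^y)}{\psi(\tau)}-\frac{\psi(\sigma^y)}{\psi(\sigma)}\Bigr).
\]
If $\sigma_y=\tau_y$, then $\psi(\sigma^y)\le e^q\psi(\tau^y)$, and the term is nonnegative. The other two sites lead to the common neighbours $\sigma\vee\tau$ and $\sigma\wedge\tau$, the coordinatewise maximum and minimum. Therefore
\[
\kappa q\ge(1-e^{-q})\,\frac{\psi(\sigma\vee\tau)+\psi(\sigma\wedge\tau)}{\psi(\tau)} .
\]

The configuration $\sigma\vee\tau$ has $m+1$ neighbours of level $m$. One of them is $\sigma$. Each of the others differs from $\sigma$ by an exchange, so the value of $\psi$ there is at least $e^{-q}\psi(\sigma)=\psi(\tau)$. Thus $X\psi(\sigma\vee\tau)\ge(m+e^q)\psi(\tau)$. In the same way $X\psi(\sigma\wedge\tau)\ge(n-m+e^q)\psi(\tau)$. Using $n+2e^q\ge\sqrt{8n}\,e^{q/2}$, we obtain
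\[
\kappa Xq\ge(1-e^{-q})(n+2e^q)\ge\sqrt{8n}\cdot2\sinh(q/2)\ge\sqrt{8n}\,q .
\]
This contradicts \eqref{eq:X}.

So $u$ is a function of the level and solves \eqref{eq:EL} for the magnetization chain. By Lemma \ref{lem:mag} and Corollary \ref{cor:const} it is constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The next lemma is proved in Appendix \ref{app:cover}.

\begin{lemma}\label{lem:cover}
For all $n\ge1$, $J\ge0$ and $0<\kappa<\lambda$, either $W$ is concave or \eqref{eq:small} holds.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\alpha<\lambda/2$, Proposition \ref{prop:EL} provides a positive nonconstant solution of \eqref{eq:EL} with $0<\kappa<\lambda$. By Lemma \ref{lem:cover}, this contradicts Proposition \ref{prop:concave} or Proposition \ref{prop:small}. So $\alpha=\lambda/2$, and Lemma \ref{lem:mag} identifies $\lambda$.
\end{proof}

\section{Beyond mean field}\label{sec:meta}

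\subsection{Proof of Theorem \ref{thm:meta}}

We may assume $|\cX|\ge3$. For two points the hypothesis forces $\iota$ to exchange them, and the result is the two-point inequality. Write $\ell=\log(1/\pi_*)\ge\log2$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. Choose an orthonormal eigenbasis of $L$ in which every function is even or odd under $\iota$. Denote the eigenvalues by $0<\lambda\le\lambda_2\le\cdots$. For large $C$ we have $\lambda<\lambda_+$, so the eigenfunction $\phi$ of $\lambda$ is odd.

\paragraph{The second eigenvalue} We first show that $\lambda_2\ge\lambda_+/600$. This is clear if its eigenfunction $\phi_2$ is even. Otherwise let $F$ be any of the three odd unit vectors $\phi$, $\phi_2$ and $(\phi+\phi_2)/\sqrt2$. Then $|F|$ is even and $\cE(|F|,|F|)\le\lambda_2$, so
\[
\bigl\||F|-1\bigr\|^2\le2\Var_\pi|F|\le2\lambda_2/\lambda_+ .
\]
At every point, one of the three values $|F|$ differs from $1$ by at least $1/10$. Hence $1/100\le6\lambda_2/\lambda_+$.

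\paragraph{The first eigenfunction} In the spectral expansion of $P_t(x,y)/\pi(y)$, the terms after the first two contribute at most $e^{-\lambda_2t}/\pi_*$. Taking $y=\iota x$ and $t=11\ell/\lambda_2$ gives
\[
0\le1-e^{-\lambda t}\phi(x)^2+2^{-10}.
\]
As $\lambda t\le6600/C$, for large $C$ we get $\phi^2\le1+1/300$. Consequently $\Var_\pi[\phi^2]\le1/300$.

\paragraph{The entropy} It suffices to consider $u\ge0$ with $\|u\|=1$. Write $u=a+b\phi+w$ with $w$ orthogonal to $1$ and $\phi$. Let $u_{\rm e}$ and $u_{\rm o}$ be the even and odd parts of $u$, and let $r=(u_{\rm e}^2+u_{\rm o}^2)^{1/2}$, so that $\|r\|=1$.

We apply Lemma \ref{lem:two} on each orbit of $\iota$. By Cauchy--Schwarz, $\E_\pi[u_{\rm o}^4/r^2]\ge\|u_{\rm o}\|^4\ge b^4$, where $0/0$ is read as $0$. This gives
\begin{equation}\label{eq:fibre}
\Ent_\pi[u^2]\le2b^2+2\|w\|^2-\frac{b^4}6+\Ent_\pi[r^2].
\end{equation}

Let $r_0=(a^2+b^2\phi^2)^{1/2}\le2$. The triangle inequality in $\R^2$ gives $\|r-r_0\|\le\|w\|$. If $\|w\|^2\le1/2$, then
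\[
\Var_\pi[r_0]\le\bigl\|r_0-\sqrt{a^2+b^2}\bigr\|^2\le\frac{b^4\Var_\pi[\phi^2]}{a^2+b^2}\le\frac{b^4}{150}.
\]
Otherwise $\Var_\pi[r_0]\le a^2+b^2\le\|w\|^2$. In both cases
\[
\|r-1\|^2\le2\Var_\pi[r]\le4\Var_\pi[r_0]+4\|w\|^2\le\frac{2b^4}{75}+8\|w\|^2 .
\]

Taylor's formula gives $r^2\log r^2-r^2+1\le(2+2\log_+r)(r-1)^2$. Where $r\le4$, this is at most $5(r-1)^2$. Where $r>4$, we have $r-1\le2(r-r_0)$ and $2\log r\le\ell$. Therefore
\[
\Ent_\pi[r^2]\le5\|r-1\|^2+4(2+\ell)\|w\|^2\le\frac{2b^4}{15}+(48+4\ell)\|w\|^2 .
\]
Since $2/15<1/6$, \eqref{eq:fibre} gives, for large $C$,
\[
\Ent_\pi[u^2]\le2b^2+(50+4\ell)\|w\|^2\le\frac2\lambda\bigl(\lambda b^2+\lambda_2\|w\|^2\bigr)\le\frac2\lambda\,\cE(u,u).
\]
This proves Theorem \ref{thm:meta}. \qed

\subsection{Ferromagnets at low temperature}

\begin{cor}\label{cor:low}
Heat-bath dynamics satisfies $\alpha=\lambda/2$ in the following cases.
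\begin{itemize}
\item[\rm(i)] The zero-field Curie--Weiss model with $\beta>1$ and $n\ge n_0(\beta)$.
\item[\rm(ii)] The measure $\pi(\sigma)\propto\exp\bigl(\beta\sum_{xy\in E}J_{xy}\sigma_x\sigma_y\bigr)$ on a finite connected graph with edge set $E$ and all $J_{xy}>0$, for $\beta\ge\beta_0$. The threshold $\beta_0$ depends on the graph and the couplings.
\end{itemize}
\end{cor}

\begin{proof}
In both cases $\iota$ is the global spin flip.

(i) Consider the discrete-time heat-bath chain on $\{M\ge0\}$ in which a move to $\sigma$ with $M(\sigma)<0$ is replaced by a move to $-\sigma$. For fixed $\beta>1$ it mixes in $O(n\log n)$ steps \cite[Theorem 3]{LLP}. Every nonconstant even eigenfunction of the heat-bath chain restricts to a nonconstant eigenfunction of this chain, so $1/\lambda_+$ is bounded by a polynomial in $n$. On the other hand $\pi(|M|\le1)$ is exponentially small, and testing with the sign of $M$ shows that $\lambda$ is too. Since $\log(1/\pi_*)=O(n)$, Theorem \ref{thm:meta} applies.

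(ii) We may assume that there are at least two vertices. We estimate both gaps by energy barriers, as in \cite{HS}. Implied constants are independent of $\beta$. Identify a configuration with its set $A$ of plus spins in the vertex set $\Lambda$, and let $H(A)=2\sum_{x\in A,\,y\notin A}J_{xy}$. The function $H$ is submodular and vanishes only at $\emptyset$ and $\Lambda$. Let $\delta$ be its smallest positive value. For neighbouring configurations,
\[
\pi(A)\asymp e^{-\beta H(A)},\qquad\pi(A)c(A,A')\asymp e^{-\beta\max(H(A),H(A'))}.
\]

Choose a single-flip path $(\gamma_t)$ from $\emptyset$ to $\Lambda$ that minimizes $\Gamma=\max_tH(\gamma_t)$. Testing with the indicator of the component of $\emptyset$ in $\{H<\Gamma\}$ gives $\lambda\lesssim e^{-\beta\Gamma}$.

Let $A\ne\emptyset,\Lambda$, and let $t_0$ be the last time at which $\gamma_t$ is contained in $A$ or in its complement. Assume first that $\gamma_{t_0}\subseteq A$. For $t>t_0$ the set $A\cap\gamma_t$ is neither empty nor equal to $\Lambda$, so
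\[
H(A\cup\gamma_t)\le H(A)+H(\gamma_t)-H(A\cap\gamma_t)\le H(A)+\Gamma-\delta .
\]
Thus $(A\cup\gamma_t)_{t\ge t_0}$ joins $A$ to $\Lambda$ without exceeding $H(A)+\Gamma-\delta$. In the other case, taking complements gives such a path from $A$ to $\emptyset$.

An even function $u$ has $u(\emptyset)=u(\Lambda)$. Cauchy--Schwarz along these paths therefore gives
\[
\Var_\pi[u]\le\sum_A\pi(A)\bigl(u(A)-u(\emptyset)\bigr)^2\lesssim e^{\beta(\Gamma-\delta)}\,\cE(u,u).
\]
Hence $\lambda_+/\lambda\gtrsim e^{\beta\delta}$, while $\log(1/\pi_*)\lesssim1+\beta$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For the chains of Theorem \ref{thm:bd}, the numbers $s_1,\dots,s_{n-1}$ play the role that a Gram matrix plays in \cite{FF}. Given the eigenfunction, they solve a linear feasibility problem, and they certify the sharp inequality. Theorem \ref{thm:main} transfers this certificate to a chain with $2^n$ states.

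\paragraph{Further work} We leave two questions open.
\begin{itemize}
\item Does Theorem \ref{thm:main} hold for heat-bath rates? Remark \ref{rem:hb} supplies the one-dimensional step. The reduction to it uses the fact that the operator $\sA$ in \eqref{eq:psi} has constant coefficients, which is special to square-root rates.
\item Is $\alpha=\lambda/2$ for Glauber dynamics on every zero-field Ising ferromagnet at every temperature? Theorem \ref{thm:main} and Corollary \ref{cor:low} are consistent with this, but our arguments give nothing near the critical point of a lattice.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}

If $n=1$ or $J=0$, then $W$ is concave. We assume $n\ge2$ and $J>0$, and recall that $\beta=nJ$.

\paragraph{Two bounds on the gap} We claim that
\begin{equation}\label{eq:gapbounds}
\lambda\le G_1(J):=2e^{-(n-1)J},\qquad\lambda\le G_2(J):=\sqrt n\,2^ne^{J-Jn^2/2}.
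\end{equation}
For the first bound we test with $M$. We have $LM=-2f(M)=2e^JM\,F(J|M|)$, where
\[
F(t)=\cosh t-\beta\,\frac{\sinh t}t=\sum_{k\ge0}\frac{2k+1-\beta}{(2k+1)!}\,t^{2k}.
\]
The coefficients of $F'$ change sign at most once, from negative to positive. So the maximum of $F$ on $[0,\beta]$ is at an endpoint. Since $F(0)=1-\beta\le e^{-\beta}=F(\beta)$, we get $\cE(M,M)\le2e^{J-\beta}\,\E_\pi[M^2]$.

For the second bound let $m=\lfloor(n-1)/2\rfloor$, and test with the function equal to $-1$ up to level $m$ and to $1$ above it. There are $n\binom{n-1}m\le\sqrt n\,2^{n-1}$ edges between levels $m$ and $m+1$. With $Z=\sum_\sigma e^{JM^2/2}$, each has conductance $\sqrt{\pi(\sigma)\pi(\sigma^x)}\le e^J/Z$. The energy is therefore at most $\sqrt n\,2^{n+1}e^J/Z$. The two constant configurations alone contribute at least $2e^{Jn^2/2}/Z$ to the variance. This proves \eqref{eq:gapbounds}.

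\paragraph{Concavity} By \eqref{eq:mag}, the second difference $W(M+2)-2W(M)+W(M-2)$ equals
\[
-4e^J\sinh J\,\Bigl[(2\cosh J-n\sinh J)\cosh JM+M\sinh(JM)\sinh J\Bigr]+2\kappa J .
\]
As $\kappa<2e^{J-\beta}$, it follows that $W$ is concave whenever
\begin{equation}\label{eq:conc}
2\cosh J-n\sinh J\ge e^{-nJ}.
\end{equation}
This settles the following cases.
\begin{itemize}
\item \emph{Any $n$, with $\beta\le1.84$.} Since $\sinh J\le J\cosh J$, the left side of \eqref{eq:conc} is at least $2-\beta$. The concave function $2-\beta-e^{-\beta}$ is positive at $0$ and at $1.84$, because $e^{-1.84}<0.159$.
\item \emph{$n=2$.} The left side of \eqref{eq:conc} is $2e^{-J}$.
\item \emph{$n=4$, with $J\le1/2$.} Here \eqref{eq:conc} reads $3e^{3J}-e^{5J}\ge1$. This function first increases and then decreases. It equals $2$ at $J=0$ and exceeds $1.2$ at $J=1/2$.
\end{itemize}
For $n=3$ we check concavity directly. With $y=e^{2J}$ we have $V(\pm1)=y+2$ and $V(\pm3)=3/y$. Both second differences of $W$ equal $-(y+3)(y-1)/y+2\kappa J$. This is nonpositive, because $\kappa\le2/y$ and $2J\le y-1$.

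\paragraph{The remaining cases} Let $J_0=1/2$ for $n=4$ and $J_0=1.84/n$ for $n\ge5$. It remains to prove \eqref{eq:small} for $n\ge4$ and $J\ge J_0$.

We have $nJ_0\le2$ and $\cosh t-\frac t2\sinh t\le1$ for all $t$, so $V_*\le ne^{J_0}$ at $J=J_0$. When $J$ increases from $J_0$, each rate \eqref{eq:rates} grows by a factor of at most $e^{(n-1)(J-J_0)}$. Both $G_1$ and $G_2$ decrease by at least this factor. It therefore suffices to show that
\[
Q_k(n):=G_k(J_0)\Bigl(1+e^{J_0}\sqrt{n/8}\Bigr)\le1
\]
for $k=1$ or $k=2$. Direct evaluation gives the following upper bounds.
\[
\begin{array}{c|cccccc}
n&4&5&6&7&8&9\\\hline
Q_1(n)&0.97&0.99&0.94&0.92&0.91&0.90
\end{array}
\]
For $n\ge10$ we have
\[
Q_2(n)\le e^{0.184}\sqrt n\,\bigl(2e^{-0.92}\bigr)^n\Bigl(1+e^{0.184}\sqrt{n/8}\Bigr).
\]
The right side is less than $0.93$ at $n=10$. It decreases thereafter, since the ratio of consecutive values is at most $\frac{11}{10}\cdot2e^{-0.92}<0.88$. \qed

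\begin{thebibliography}{99}

\bibitem{AC} B.~Andrews and J.~Clutterbuck. Proof of the fundamental gap conjecture. \emph{J. Amer. Math. Soc.} 24 (2011), 899--916.

\bibitem{BD} R.~Bauerschmidt and B.~Dagallier. Log-Sobolev inequality for near critical Ising models. arXiv:2202.02301.

\bibitem{BT} S.~G. Bobkov and P.~Tetali. Modified logarithmic Sobolev inequalities in discrete settings. \emph{J. Theoret. Probab.} 19 (2006), 289--336.

\bibitem{Bonami} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20 (1970), 335--402.

\bibitem{CLS} G.-Y. Chen, W.-W. Liu and L.~Saloff-Coste. The logarithmic Sobolev constant of some finite Markov chains. \emph{Ann. Fac. Sci. Toulouse Math.} 17 (2008), 239--290.

\bibitem{CS} G.-Y. Chen and Y.-C. Sheu. On the log-Sobolev constant for the simple random walk on the $n$-cycle: the even cases. \emph{J. Funct. Anal.} 202 (2003), 473--485.

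\bibitem{CLL} L.~Chen, N.~Lam and G.~Lu. Sharp uniform stability of the logarithmic Sobolev inequality on finite cycles and stability of the cubic Sobolev inequality. arXiv:2610.05347.

\bibitem{DS} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} 6 (1996), 695--750.

\bibitem{DLP} J.~Ding, E.~Lubetzky and Y.~Peres. The mixing time evolution of Glauber dynamics for the mean-field Ising model. arXiv:0806.1906.

\bibitem{EMN} R.~S. Ellis, J.~L. Monroe and C.~M. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. \emph{Comm. Math. Phys.} 46 (1976), 167--182.

\bibitem{FF} O.~Faust and H.~Fawzi. Sum-of-squares proofs of logarithmic Sobolev inequalities on finite Markov chains. \emph{IEEE Trans. Inform. Theory} 70 (2024), 803--819. arXiv:2101.04988.

\bibitem{FI} R.~L. Frank and P.~Ivanisvili. The sharp log Sobolev inequality on finite cycles. arXiv:2605.29035.

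\bibitem{Gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97 (1975), 1061--1083.

\bibitem{HS} R.~Holley and D.~Stroock. Simulated annealing via Sobolev inequalities. \emph{Comm. Math. Phys.} 115 (1988), 553--569.

\bibitem{LLP} D.~A. Levin, M.~J. Luczak and Y.~Peres. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. arXiv:0712.0790.

\bibitem{Liggett} T.~M. Liggett. \emph{Interacting Particle Systems}. Springer, 1985.

\bibitem{MS} G.~Menz and A.~Schlichting. Poincar\'e and logarithmic Sobolev inequalities by decomposition of the energy landscape. \emph{Ann. Probab.} 42 (2014), 1809--1884.

\bibitem{Miclo} L.~Miclo. An example of application of discrete Hardy's inequalities. \emph{Markov Process. Related Fields} 5 (1999), 319--330.

\bibitem{Rothaus} O.~S. Rothaus. Logarithmic Sobolev inequalities and the spectrum of Sturm--Liouville operators. \emph{J. Funct. Anal.} 39 (1980), 42--56.

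\bibitem{SY} J.~Salez and P.~Youssef. Intrinsic regularity in the discrete log-Sobolev inequality. arXiv:2503.02793.

\bibitem{SC} L.~Saloff-Coste. Lectures on finite Markov chains. In \emph{Lecture Notes in Math.} 1665, 301--413. Springer, 1997.

\bibitem{SS} A.~Schlichting and M.~Slowik. Poincar\'e and logarithmic Sobolev constants for metastable Markov chains via capacitary inequalities. \emph{Ann. Appl. Probab.} 29 (2019), 3438--3488.

\bibitem{SZ} D.~W. Stroock and B.~Zegarlinski. The logarithmic Sobolev inequality for discrete spin systems on a lattice. \emph{Comm. Math. Phys.} 149 (1992), 175--193.

\bibitem{Yao} G.~Yao. A complete solution of optimal hypercontractivity and log-Sobolev inequalities on cyclic groups $\mathbb Z_n$ for $n\ge4$. arXiv:2605.30867.

\end{thebibliography}

\end{document}
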